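# A short complexity proof for a full-Newton step infeasible interior-point method for the $P_*$-matrix linear complementarity problem with a trigonometric kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given for the iteration bound of the infeasible interior-point algorithm of Kheirfam and Haghighi. The problem is assumed to have a $P_*(\kappa)$-matrix and a solution bounded componentwise by the starting point. With the original parameters, the algorithm turns out never to take a centering step, so its analysis reduces to one invariant of the feasibility step. The resulting bound is one third of the published one, apart from rounding and two additional iterations.

**Keywords:** Linear complementarity problem, $P_*(\kappa)$-matrix, Infeasible interior-point method, Full-Newton step, Kernel function

**AMS Subject classification:** 90C33, 90C51

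## 1. Introduction

Interior-point methods were extended to linear complementarity problems (LCPs) with $P_*(\kappa)$-matrices by Kojima et al. [5]. Infeasible interior-point methods (IIPMs) dispense with a feasible starting point. Their polynomial complexity goes back to Zhang [13] and Mizuno [8], and Potra and Sheng [9] obtained a bound of order $(1+\kappa)^2nL$ for $P_*(\kappa)$-LCPs.

Roos [10] designed an IIPM for linear optimization that takes only full steps, each feasibility step being followed by a few centering steps. He later showed that the centering steps can be omitted [11]. Methods without centering were subsequently given for LCPs by Kheirfam [1] and by Lesaja and Ozen [7], and for linear optimization with a trigonometric kernel by Kheirfam and Haghighi [3].

In [2], Kheirfam and Haghighi studied a method with centering steps for $P_*(\kappa)$-LCPs, in which a trigonometric kernel function determines the feasibility step. Their main theorem states that, if some solution is bounded by the starting point $(x^0,s^0)$, then

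$$N:=99\,n(1+2\kappa)^3\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\epsilon}$$

inner iterations suffice, where $r^0$ is the initial residual. The proof uses fifteen lemmas, including five trigonometric estimates and the quadratic convergence of the centering steps. Recently, Lee and Yun [6] obtained the order $(1+\kappa)^2n$ for a class of directions given by algebraically equivalent transformations. They also report an earlier bound of this order by Lee et al. for a class of kernel functions that includes trigonometric ones. The analysis in [6] again treats feasibility steps and centering steps separately.

Here we prove the theorem of [2], for the same algorithm and parameters, from four short lemmas. A substitution shows that the trigonometric direction agrees with Newton's direction up to a second-order term. The feasibility step then preserves a neighborhood so narrow that the centering loop is never entered, and $2+\lceil N/3\rceil$ iterations suffice. This is at most $N$ when $N\ge4$; for smaller positive $N$ the bound must be read with rounding (see Remark 1). The proof needs neither the existence of a central path, nor quadratic convergence, nor a continuity argument for positivity.

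Several ingredients are borrowed. The idea of doing without centering is due to Roos [11], and Lemma 1(ii) is a standard estimate from [5]. Comparing the iterate with a convex combination of the starting point and a solution, and shifting the direction by their difference, are classical devices [4, 8, 13], presented in [12, Chapter 6]. Their closest $P_*(\kappa)$ versions known to us are Lemmas 4.4, 4.6 and 4.7 of [6]. Our contribution is the kernel estimate and the one-step invariant for the unmodified algorithm of [2]. All the facts we use are proved below.

Sect. 2 introduces the problem and the Newton system, and Sect. 3 describes the algorithm. Sect. 4 contains the analysis, and Sect. 5 closes with some remarks.

## 2. The Problem and the Newton System

Products, quotients and functions of vectors are taken componentwise. We write $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $\|(a,b)\|^2=\|a\|^2+\|b\|^2$.

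Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $x,s\in\mathbb R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

Throughout, $M$ is a $P_*(\kappa)$-matrix for some $\kappa\ge0$, that is,

$$u^TMu\ge-4\kappa\sum_{i=1}^n\max\{u_i(Mu)_i,0\}\qquad\text{for all }u\in\mathbb R^n. \tag{2}$$

**Lemma 1.** *Let $a,b\in\mathbb R^n$ satisfy $ab=u(Mu)$ for some $u\in\mathbb R^n$. Then*

(i) *$a^Tb\ge-4\kappa\,e^Tc$ for every vector $c\ge0$ with $ab\le c$;*

(ii) *$\|(a,b)\|\le\sqrt{1+2\kappa}\,\|a+b\|$.*

*Proof.* Part (i) is immediate from (2). With $c=(a+b)^2/4$ it gives

$$\|(a,b)\|^2=\|a+b\|^2-2a^Tb\le(1+2\kappa)\|a+b\|^2.\qquad\square$$

For $x,s>0$, $\mu>0$ and a direction $(\Delta x,\Delta s)$, put

$$v:=\sqrt{\frac{xs}{\mu}},\qquad d_x:=\frac{v\Delta x}{x},\qquad d_s:=\frac{v\Delta s}{s}. \tag{3}$$

Then

$$\mu\,d_xd_s=\Delta x\Delta s,\qquad \mu v(d_x+d_s)=s\Delta x+x\Delta s. \tag{4}$$

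If $M\Delta x-\Delta s=0$ and $s\Delta x+x\Delta s=0$, then Lemma 1(ii), with $u=\Delta x/\sqrt\mu$, gives $d_x=d_s=0$. Hence a linear system with these left-hand sides has a unique solution for every right-hand side.

The *centering step* is the solution of

$$M\Delta x-\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs,$$

and proximity is measured by $\delta(x,s;\mu):=\frac12\|v^{-1}-v\|$.

## 3. Full-Newton Step IIPM

A pair $x,s\ge0$ is an *$\epsilon$-solution* if $\max\{x^Ts,\|s-Mx-q\|\}\le\epsilon$. We assume that (1) has a solution $(x^*,s^*)$ and that $\rho_p,\rho_d>0$ satisfy

$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d. \tag{5}$$

The initial data are

$$x^0=\rho_pe,\qquad s^0=\rho_de,\qquad\mu^0=\rho_p\rho_d,\qquad r^0=s^0-Mx^0-q.$$

The iterates will be positive and satisfy

$$s-Mx-q=\nu r^0,\qquad\mu=\nu\mu^0,\qquad0<\nu\le1. \tag{6}$$

### 3.1. The Feasibility Step

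The kernel function used in [2] is

$$\psi(t)=\frac{t^2-1}{2}+\frac4\pi\cot\frac{\pi t}{1+t},\qquad t>0.$$

Define

$$g(t):=t^2-t\psi'(t)=\frac{4t}{(1+t)^2}\csc^2\frac{\pi t}{1+t}.$$

For $0<\theta<1$, the *feasibility step* is the solution of

$$M\Delta^fx-\Delta^fs=\theta\nu r^0,\qquad s\Delta^fx+x\Delta^fs=-\mu v\psi'(v)=\mu\big(g(v)-v^2\big). \tag{7}$$

It leads to $(x^f,s^f):=(x+\Delta^fx,\,s+\Delta^fs)$. By the first equation of (7), this pair satisfies (6) with $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$.

From now on, $d_x$ and $d_s$ denote the scaled form (3) of the feasibility step. By (4) and (7),

$$d_x+d_s=\frac{g(v)-v^2}{v},\qquad x^fs^f=\mu\big(g(v)+d_xd_s\big). \tag{8}$$

### 3.2. Algorithm

The method of [2] is restated below. An *inner iteration* is a feasibility step or a centering step.

**Algorithm 1.**

> **Input:** $\epsilon>0$ and $\theta,\tau\in(0,1)$.
>
> Set $(x,s,\mu,\nu):=(x^0,s^0,\mu^0,1)$.
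>
> **While** $\max\{x^Ts,\nu\|r^0\|\}>\epsilon$:
>
> 1. replace $(x,s)$ by $(x^f,s^f)$;
> 2. multiply $\mu$ and $\nu$ by $1-\theta$;
> 3. **while** $\delta(x,s;\mu)>\tau$, add the centering step to $(x,s)$.

## 4. Analysis of the Algorithm

### 4.1. Bounds for the Kernel Term and the Residual

Newton's direction corresponds to $g\equiv1$ in (7). The next lemma is all that we need to know about $\psi$.

**Lemma 2.** *If $\frac12\le t\le2$, then $|g(t)-1|\le(t^2-1)^2$.*

*Proof.* Put $\xi=\frac{t-1}{t+1}\in[-\frac13,\frac13]$ and $T=\tan\frac{\pi\xi}{2}$. Since $\frac{4t}{(1+t)^2}=1-\xi^2$ and $\frac{\pi t}{1+t}=\frac\pi2+\frac{\pi\xi}2$, we have

$$g(t)-1=(1-\xi^2)(1+T^2)-1=(1-\xi^2)T^2-\xi^2.$$

Convexity of the tangent on $[0,\frac\pi4]$ gives $|T|\le2|\xi|$. Thus $g(t)-1$ is a difference of two numbers in $[0,4\xi^2]$. Finally, $2|\xi|=2|t^2-1|/(1+t)^2\le|t^2-1|$. $\square$

To handle the residual, we write it in terms of the vectors

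$$y:=\nu(x^0-x^*),\qquad z:=\nu(s^0-s^*).$$

By (5) and $s^*=Mx^*+q$,

$$y,z\ge0,\qquad z-My=\nu r^0. \tag{9}$$

**Lemma 3.** *If $x,s>0$ satisfy (6), then $s^Ty+x^Tz\le(1+4\kappa)(x^Ts+n\mu)$.*

*Proof.* Let $\bar x=x^*+y$ and $\bar s=s^*+z$. Then $y\le\bar x\le\rho_pe$ and $z\le\bar s\le\rho_de$. For each $i$, either $x_i^*=0$ and $\bar x_i=\nu\rho_p$, or $s_i^*=0$ and $\bar s_i=\nu\rho_d$. Hence $\bar x\bar s\le\mu e$. With $c=xs+\mu e$, this gives

$$(x-\bar x)(s-\bar s)\le c-(sy+xz)\le c.$$

By (6) and (9), $s-\bar s=M(x-\bar x)$. So Lemma 1(i) yields

$$-4\kappa\,e^Tc\le(x-\bar x)^T(s-\bar s)\le e^Tc-(s^Ty+x^Tz).\qquad\square$$

### 4.2. The Effect of the Feasibility Step

Let

$$0<\theta\le\frac1{30n(1+2\kappa)(1+4\kappa)},\qquad\beta:=3(1+4\kappa)n\theta. \tag{10}$$

Since $1+4\kappa\le2(1+2\kappa)$, these choices imply

$$(1+2\kappa)\beta\le0.1,\qquad\theta\sqrt n\le\frac\beta3,\qquad\beta^2\le0.6\,n\theta. \tag{11}$$

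The invariant of the algorithm is

$$x,s>0,\qquad\text{(6) holds},\qquad\|v^2-e\|\le\beta. \tag{I}$$

It implies $0.9\le v_i^2\le1.1$ for all $i$.

**Lemma 4.** *Assume (10). If $(x,s,\mu,\nu)$ satisfies* (I)*, then so does $(x^f,s^f,\mu^+,\nu^+)$. Moreover, $(x^f)^Ts^f\le(1+\theta)n\mu$.*

*Proof.* Write $\sigma=\sqrt{0.9}$, so that $v\ge\sigma e$. Lemma 2 and (8) give

$$\|g(v)-e\|_1\le\beta^2\le0.1\beta,\qquad\|d_x+d_s\|\le\frac{\|g(v)-e\|+\|e-v^2\|}{\sigma}\le\frac{1.1\beta}\sigma. \tag{12}$$

*Length of the step.* Put $\hat y=\theta vy/x$ and $\hat z=\theta vz/s$. These vectors are nonnegative, and their sum is $\theta(sy+xz)/(\mu v)$. By Lemma 3 and $x^Ts\le1.1n\mu$,

$$\|(\hat y,\hat z)\|\le\|\hat y+\hat z\|\le e^T(\hat y+\hat z)\le\frac{2.1(1+4\kappa)n\theta}{\sigma}=\frac{0.7\beta}\sigma.$$

By (7) and (9), $\Delta^fs+\theta z=M(\Delta^fx+\theta y)$. Hence Lemma 1(ii) applies to $a=d_x+\hat y$ and $b=d_s+\hat z$, with $u=(\Delta^fx+\theta y)/\sqrt\mu$. Together with the triangle inequality, it gives

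$$\|(d_x,d_s)\|\le\sqrt{1+2\kappa}\,\frac{(1.1+0.7)\beta}\sigma+\frac{0.7\beta}\sigma\le\frac{2.5\sqrt{1+2\kappa}\,\beta}{\sigma}.$$

Squaring and using (11), we obtain

$$\|(d_x,d_s)\|^2\le\frac{0.625}{0.9}\,\beta\le0.7\beta. \tag{13}$$

*The invariant.* Since $0.7\beta<\sigma^2$, all entries of $d_x$ and $d_s$ are smaller than $\sigma$ in absolute value. Thus $x^f=x(v+d_x)/v$ and $s^f=s(v+d_s)/v$ are positive. Condition (6) was checked in Sect. 3.1.

By (13), $\|d_xd_s\|\le\frac12\|(d_x,d_s)\|^2\le0.35\beta$. So (8), (11) and (12) give

$$(1-\theta)\left\|\frac{x^fs^f}{\mu^+}-e\right\|=\big\|g(v)-e+d_xd_s+\theta e\big\|\le\Big(0.1+0.35+\frac13\Big)\beta<0.8\beta.$$

As $1-\theta>0.8$, the new iterate satisfies (I).

*The gap.* By (12), $d_x^Td_s\le\frac14\|d_x+d_s\|^2\le\frac12\beta^2$. Summing the entries of $x^fs^f$ in (8), and using (12) and (11), we get

$$(x^f)^Ts^f\le\mu\big(n+\tfrac32\beta^2\big)\le(1+\theta)n\mu.\qquad\square$$

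### 4.3. Complexity Analysis

Let $R:=\max\{(x^0)^Ts^0,\|r^0\|\}$. If $\epsilon\ge R$, the algorithm stops at once, so we take $0<\epsilon<R$.

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix, and let (1) have a solution satisfying (5). Let $\tau=\frac1{16(1+2\kappa)}$ and let $\theta$ satisfy (10). Then Algorithm 1 takes no centering step, and it returns an $\epsilon$-solution after at most*

$$2+\left\lceil\frac1\theta\log\frac R\epsilon\right\rceil$$

*inner iterations.*

*Proof.* The starting point satisfies (I), because $v=e$ there. Every point satisfying (I) has

$$\delta(x,s;\mu)=\frac12\left\|\frac{e-v^2}{v}\right\|\le\frac{\beta}{1.8}\le\frac1{18(1+2\kappa)}<\tau.$$

By Lemma 4 and induction, (I) holds after every update of $\mu$ and $\nu$, and the centering loop is always skipped.

After $k\ge2$ iterations, we have $\|s-Mx-q\|=\nu\|r^0\|=(1-\theta)^k\|r^0\|$. Lemma 4 also gives

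$$x^Ts\le(1+\theta)(1-\theta)^{k-1}n\mu^0\le(1-\theta)^{k-2}(x^0)^Ts^0.$$

Both quantities are at most $R\exp(-(k-2)\theta)$, which is at most $\epsilon$ once $k\ge2+\frac1\theta\log\frac R\epsilon$. $\square$

The main theorem of [2] is a special case.

**Corollary 1.** *Let $M$ be a $P_*(\kappa)$-matrix, and let (1) have a solution satisfying (5). Put*

$$\tau=\frac1{16(1+2\kappa)},\qquad\theta=\frac1{33n(1+2\kappa)^3},\qquad N=99\,n(1+2\kappa)^3\log\frac R\epsilon.$$

*Then Algorithm 1 returns an $\epsilon$-solution after at most $2+\lceil N/3\rceil$ inner iterations. This number never exceeds $3\lceil N/3\rceil$, and it does not exceed $N$ when $N\ge4$.*

*Proof.* Since $1+4\kappa\le(1+2\kappa)^2$, this $\theta$ satisfies (10). Apply Theorem 1, noting that $\frac1\theta\log\frac R\epsilon=N/3$.

The first comparison follows from $\lceil N/3\rceil\ge1$. For the second, the count equals $4$ when $4\le N\le6$, and it is less than $3+N/3<N$ when $N>6$. $\square$

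**Remark 1.** The bound $N$ in [2] counts three inner iterations for each of $N/3$ main iterations, with rounding left implicit. Its integer form is therefore $3\lceil N/3\rceil$, which Corollary 1 proves for every $\epsilon<R$. Some rounding is unavoidable: $N\to0$ as $\epsilon\uparrow R$, while at least one iteration is always performed.

**Remark 2.** The analysis in [2] also assumes the interior-point condition and the inequalities $\rho_p\|Me\|_\infty\le\rho_d$ and $\|q\|_\infty\le\rho_d$. None of these is used above.

## 5. Concluding Remarks

We have shown that, under (5), the algorithm of [2] with its original parameters consists of feasibility steps alone. Its iteration bound follows from one elementary estimate for the kernel function and the $P_*(\kappa)$ inequality. The largest $\theta$ allowed in (10) gives $O\big((1+\kappa)^2n\log(R/\epsilon)\big)$ iterations for the same algorithm, which is the order obtained in [6] with centering steps.

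The kernel enters only through Lemma 2. Theorem 1 therefore holds for every differentiable $\psi$ such that $|t^2-t\psi'(t)-1|\le(t^2-1)^2$ whenever $t>0$ and $0.9\le t^2\le1.1$. The logarithmic kernel and $\psi(t)=(t-1)^2$ are two examples.

## References

[1] B. Kheirfam, *An improved full-Newton step $O(n)$ infeasible interior-point method for horizontal linear complementarity problem*, Numer. Algorithms **71** (2016), 491–503.

[2] B. Kheirfam and M. Haghighi, *An infeasible interior-point method for the $P_*$-matrix linear complementarity problem based on a trigonometric kernel function with full-Newton step*, Commun. Comb. Optim. **3** (2018), no. 1, 51–70.

[3] B. Kheirfam and M. Haghighi, *A full-Newton step infeasible interior-point method based on a trigonometric kernel function without centering steps*, Numer. Algorithms **85** (2020), 59–75.

[4] M. Kojima, N. Megiddo, and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Math. Program. **61** (1993), 263–280.

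[5] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci., vol. 538, Springer, Berlin, 1991.

[6] J. Lee and S. Yun, *Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations*, arXiv:2612.43763.

[7] G. Lesaja and M. Ozen, *Improved full-Newton-step infeasible interior-point method for linear complementarity problems*, Croat. Oper. Res. Rev. **7** (2016).

[8] S. Mizuno, *Polynomiality of infeasible-interior-point algorithms for linear programming*, Math. Program. **67** (1994), 109–119.

[9] F.A. Potra and R. Sheng, *Predictor-corrector algorithm for solving $P_*(\kappa)$-matrix LCP from arbitrary positive starting points*, Math. Program. **76** (1997), 223–244.

[10] C. Roos, *A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization*, SIAM J. Optim. **16** (2006), 1110–1136.

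[11] C. Roos, *An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization*, SIAM J. Optim. **25** (2015), 102–114.

[12] S.J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[13] Y. Zhang, *On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem*, SIAM J. Optim. **4** (1994), 208–227.
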